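# The worst-case price of artificial variables for LOL and the Lasso: a square-root law and a collapse, up to logarithmic factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies variable selection when $p_0$ original predictors are embedded among $p-p_0$ artificial ones and the only information on the design is a small bound $\tau$ on its coherence. We assume $p_0\ge\tau^{-2}$ and put $r=\log p/\log p_0$. For $r$ above an absolute constant, we construct designs with $n\asymp\tau^{-2}\log p$ observations on which neither the LOL procedure nor the Lasso can select more than $O(\tau^{-2}r^{-1/2})$ original variables, whatever the response and the tuning. For $r>1500/\tau$ this number falls to $O(1/\tau)$. Conversely, if $r\le c/(\tau\log^5(1/\tau))$, the order $\tau^{-2}r^{-1/2}$ is attained on every design, up to a factor $\log^3(1/\tau)$, by LOL without its cap on the number of leaders. This converse assumes a uniformly random support among the original variables, random signs, and comparable coefficients above the noise level. The guaranteed sparsity therefore drops from about $\tau^{-3/2}$ to $\tau^{-1}$ as $r$ crosses $1/\tau$, up to logarithmic factors.

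## 1. Introduction

Let us start from the linear model $Y=X\beta+\varepsilon$, with $n$ observations and $p$ predictors, of which only $S$ are active. Mougeot, Picard and Tribouley (2011) propose to avoid choosing instrumental variables by putting a huge number of candidates in the model. They test this idea by adding artificial variables to the $p_0$ original predictors of a data set. Their procedure, LOL, keeps as *leaders* the predictors most correlated with $Y$, regresses $Y$ on them, and thresholds the estimates. Its guarantee depends on the design only through the coherence $\tau$, which can be computed from the data. Since LOL keeps about $1/\tau$ leaders at most, it cannot select more variables than that.

This raises a question. Suppose that variables are added in any way that keeps the coherence below $\tau$. How many original variables can still be selected?

It is known that the order $1/\tau$ can be exceeded for typical coefficients. For random signs and comparable moduli, Schnass and Vandergheynst (2007) show that thresholding succeeds up to $S\asymp1/(\tau^2\log p)$. This is the best guarantee we know that applies to our question. Tropp (2008), Candès and Plan (2009), Bajwa, Calderbank and Jafarpour (2010) and Barg, Mazumdar and Wang (2013) draw the support among all $p$ predictors and make further assumptions on the design. Kuppinger, Durisi and Bölcskei (2010) give sufficient conditions when the support is random in only a part of the design. These results do not say whether added variables really cost a factor $\log p$.

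We show that the worst-case cost is the square root of
$$r=\frac{\log p}{\log p_0},$$
until it jumps. We assume throughout that $\tau$ is small and $p_0\ge\tau^{-2}$.

- For $r$ above a constant, some designs prevent LOL and the Lasso from ever selecting more than $O(\tau^{-2}r^{-1/2})$ original variables. For $r>1500/\tau$ the bound becomes $O(1/\tau)$. The cap of LOL then has the right order, even for random supports and signs.
- For $r$ below $1/\tau$ by a power of $\log(1/\tau)$, no design is much worse. Without its cap, LOL selects exactly up to $S\asymp\tau^{-2}r^{-1/2}/\log^3(1/\tau)$, when the support and signs are random and the coefficients are comparable and significant.

For example, take $p_0=n$, $\log p=n^\xi$ and $\tau\asymp\sqrt{\log p/n}$. For $\xi<1/3$, the guaranteed sparsity is $n^{1-3\xi/2+o(1)}$, where the earlier bound gives $n^{1-2\xi}$. As $\xi$ crosses $1/3$, the exponent falls from $1/2$ to $1/3$.

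The proofs borrow several ideas. The construction uses the fact that the convex hull of many Gaussian vectors is large, as in the quotient property of Wojtaszczyk (2010). The converse uses tensor powers, as in Welch (1974) and Alon (2009). For large $p_0$ it also uses the "pretty good measurement" of quantum information. The idea of exploiting its failure to decode in order to constrain a well-separated code is due to Alrabiah and Guruswami (2026).

Section 2 gives the procedures, the assumptions and the results. Section 3 explains the example and the scope of the results. The proofs are in Sections 4 and 5.

## 2. LOL with artificial variables and theoretical properties

### 2.1 Procedures

The predictors are normalized by $\|X_\ell\|^2=n$, and we put $x_\ell=X_\ell/\sqrt n$. Given two thresholds $t,t'$, LOL forms the set of leaders
$$\mathcal J=\{\ell:\ |X_\ell^tY|/n\ge t\}.$$
It computes the least squares estimator $\widehat\beta$ on $\mathcal J$, which requires linearly independent leaders, and returns $\widehat{\mathcal I}=\{\ell\in\mathcal J:|\widehat\beta_\ell|\ge t'\}$. We impose no cap on $\#\mathcal J$. The capped procedure and its adaptive version LOLA correspond to data-dependent choices of $t$ and $t'$.

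A Lasso solution is a minimizer of $\|Y-Xb\|^2/(2n)+\lambda\|b\|_1$, with $\lambda>0$.

### 2.2 Model assumptions and selection criteria

The errors are independent $N(0,\eta^2)$, with $\eta>0$, and independent of $\beta$. The support $\mathcal I$ of $\beta$ has $S$ elements. We count false positives by $FP=\#(\widehat{\mathcal I}\setminus\mathcal I)$ and false negatives by $FN=\#(\mathcal I\setminus\widehat{\mathcal I})$.

The first two conditions below hold throughout. The third is used only where stated.

- **Coherence:** $|\langle x_j,x_\ell\rangle|\le\tau$ for $j\ne\ell$, where $\tau\le\tau_0$ and $\tau_0$ is a small absolute constant.
- **Original variables:** $\mathcal I$ lies in a fixed set $\mathcal O$ of $p_0\ge\tau^{-2}$ indices. The procedures are not given $\mathcal O$.
- **Generic coefficients:** $\mathcal I$ is uniform among the $S$-subsets of $\mathcal O$. Given $\mathcal I$, the signs are independent and uniform, and the moduli are fixed numbers in $[\mu,\kappa\mu]$.

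We write $\Lambda=\log(1/\tau)$ and
$$
S^*=\begin{cases}\tau^{-2}r^{-1/2}&\text{if } r\le1500/\tau,\\ \tau^{-1}&\text{if } r>1500/\tau.\end{cases}
$$
The letters $c,C$ denote positive absolute constants, which may change from line to line. The constant $\tau_0$ is chosen last.

### 2.3 Performances

We begin with the lower bound.

**Theorem 1.** *There is an absolute constant $A$ with the following property. If $r\ge A$ and $n\ge A\tau^{-2}\log p$, there exist a design of coherence at most $\tau$ and rank less than $\sqrt p$, a set $\mathcal O$ of size $p_0$, and an integer $m\le AS^*$ such that*
$$
\#\Big\{\ell\notin\mathcal O:\ |\langle x_\ell,z\rangle|\ge2\min_{j\in T}|\langle x_j,z\rangle|\Big\}\ \ge\ \sqrt p \tag{1}
$$
*for every $z\in\mathbb R^n$ and every $T\subset\mathcal O$ with $\#T=m$.*

*On this design, for every $Y$ and all tuning parameters, the output of LOL (whenever it is defined) and the support of any Lasso solution contain fewer than $m$ elements of $\mathcal O$. In particular $FN>S-AS^*$.*

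The next theorem shows that this example is nearly the worst one.

**Theorem 2.** *Let $\kappa\ge1$. Assume either that $S\le c/(\kappa\tau)$, or that*
$$
r\le\frac{c}{\kappa^2\tau\Lambda^5}\qquad\text{and}\qquad S\le\frac{c}{\kappa^2\tau^2\sqrt r\,\Lambda^3}. \tag{2}
$$

*(a) For generic coefficients, LOL with $t=t'=\mu/2$ satisfies*
$$
P(\widehat{\mathcal I}=\mathcal I)\ge1-e^{-c/(\kappa^2S\tau^2)}-e^{-c/\sqrt\tau}-4p\,e^{-n\mu^2/(32\eta^2)}.
$$

*(b) Put $\lambda=4\eta\sqrt{\log p/n}$. All but a fraction $e^{-c/\sqrt\tau}$ of the $S$-subsets $\mathcal I$ of $\mathcal O$ have the following property. For every $\beta$ with support $\mathcal I$ and $\min_{j\in\mathcal I}|\beta_j|\ge\mu$, the Lasso thresholded at $\mu/2$ satisfies $FP+FN\le CS\lambda/\mu$ with probability at least $1-2/p$.*

Part (b) allows arbitrary signs and arbitrarily large moduli, so one may take $\kappa=1$ for it.

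Theorem 2 follows from a bound on the interference between predictors. Put $H_{j\ell}=\langle x_j,x_\ell\rangle$ for $j\ne\ell$, and $H_{jj}=0$. Let the $J_i$ be uniform on $\mathcal O$ and the $\zeta_i$ be uniform signs, all independent. Define
$$
Z_S=\max_{1\le\ell\le p}\Big|\sum_{i=1}^S\zeta_iH_{J_i\ell}\Big|.
$$

**Proposition 1.** *For $S\le\tau^{-2}$,*
$$
E Z_S\le C\big(\tau\sqrt S\;r^{1/4}\Lambda^{3/2}+\sqrt{\tau r}\;\Lambda^{5/2}\big).
$$

The usual union bound gives $C\tau\sqrt{S\log p}$ instead. In its range of $r$, and for fixed $\kappa$, condition (2) improves on $S\lesssim1/(\tau^2\log p)$ as soon as $\log p\,\log p_0\gg\Lambda^6$.

Substitution in the two theorems gives the following result for coherence of order $\sqrt{\log p/n}$.

**Corollary 1.** *Let $p_0=n$, $p=\lceil\exp(n^\xi)\rceil$ and $\tau^2=A\log p/n$, where $0<\xi<1$ and $\xi\ne1/3$. Put*
$$
e(\xi)=1-\tfrac32\xi\quad\text{for }\xi<\tfrac13,\qquad e(\xi)=\tfrac12(1-\xi)\quad\text{for }\xi>\tfrac13 .
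$$
*Fix $\alpha>0$ and $\kappa\ge1$, and consider generic coefficients with $\mu\ge8\eta\sqrt{\log p/n}$. If $S\le n^{e(\xi)-\alpha}$, LOL with $t=t'=\mu/2$ is consistent, uniformly over the designs of coherence at most $\tau$. If $n^{e(\xi)+\alpha}\le S\le p_0$, there are such designs on which $FN/S\to1$ for LOL and for the Lasso, whatever their tuning.*

## 3. An unfavourable 'instrumental' setting

### 3.1 Where the exponents come from

This subsection is informal and is not used in the proofs.

Place the original predictors in a space of dimension $d\asymp\tau^{-2}\log p_0$. Give each artificial predictor a random component of squared norm $1/q$ in this space. Two such components have scalar product at most about $q^{-1}\sqrt{\log p/d}\asymp\tau\sqrt r/q$. The coherence bound therefore allows $q\asymp\sqrt r$.

A signal made of $S$ original predictors has norm about $\sqrt S$. Its largest correlation with an artificial predictor is then about
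$$\sqrt{\frac{S\log p}{qd}}\asymp\tau\sqrt S\,r^{1/4}.$$
This exceeds the true correlations, which are of order one, when $S\gg\tau^{-2}r^{-1/2}$.

When $r\gg1/\tau$, a second mechanism becomes available. There are now enough artificial predictors to assign many of them to each signed set of about $1/\tau$ original predictors. This causes the collapse.

### 3.2 Comments

Property (1) holds for every $z$. It therefore also limits screening based on a residual or on a linearly transformed response. It is not a lower bound for all procedures, since a statistician who knows $\mathcal O$ can discard the artificial variables.

The results concern the worst design with a given coherence. They do not say that independent noise variables are this harmful.

Three things are left open. The two theorems differ by a factor $\Lambda^3$ in $S$. The collapse is located only within $c/(\tau\Lambda^5)\le r\le1500/\tau$. Finally, Theorem 2 assumes exact sparsity and known $\mu$, so it does not cover the adaptive thresholds of LOLA.

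## 4. Proof of Theorem 1

Standard concentration and empirical process inequalities are used in the form given by Boucheron, Lugosi and Massart (2013). We also use the lemma of Johnson and Lindenstrauss (1984).

**(JL)** Given $N\ge2$ vectors of norm at most 2 and $0<\delta<1$, some linear map into a space of dimension at most $C\delta^{-2}\log N$ changes each entry of their Gram matrix by at most $\delta$.

Put $\delta=\tau/10$ and $d=\lceil C_1\delta^{-2}\log p_0\rceil$, where $C_1$ is a large absolute constant. We take $A\ge100$, so that $p_0\le p^{0.01}$. There are unit vectors $u_1,\dots,u_{p_0}\in\mathbb R^d$ with
$$
|\langle u_j,u_l\rangle|\le\delta\quad(j\ne l),\qquad \Big\|\sum_{j\in T}\pm u_j\Big\|^2\le2\,\#T\quad(\#T\le\delta^{-2}).
$$
Indeed, normalized random sign vectors have both properties with positive probability, by Hoeffding's inequality and the restricted isometry property (Baraniuk, Davenport, DeVore and Wakin, 2008).

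For $\delta^{-1}\le m\le\delta^{-2}$, a *target* is a vector $v=\frac3m\sum_{j\in T}\pm u_j$ with $\#T=m$. Every target satisfies
$$
\|v\|^2\le18/m,\qquad\max_j|\langle v,u_j\rangle|\le3/m+3\delta\le6\delta. \tag{3}
$$

**Lemma 1.** *There are integers $q\le p_0$ and $m\le AS^*$, with $\delta^{-1}\le m\le\delta^{-2}$, and a list of at most $p^{0.9}$ vectors $w_i\in\mathbb R^d$ such that:*

*(i) $|\langle w_i,u_j\rangle|\le7\delta$ and $|\langle w_i,w_{i'}\rangle-q^{-1}\mathbf 1_{i=i'}|\le\delta$ for all $i,i',j$;*

*(ii) for every target $v$ and every $z\in\mathbb R^d$, at least $\sqrt p$ indices $i$ satisfy $\langle w_i,z\rangle\ge\langle v,z\rangle$.*

*Proof.* **Case $r>1500/\tau$.** Take $m=\lceil18/\delta\rceil$ and $q=\lceil1/\delta\rceil$. Since $r\ge8m$, there are at most $(2p_0)^m\le p^{1/4}$ targets. List each of them $\lceil\sqrt p\rceil$ times. Then (ii) is immediate, and (i) follows from (3) because $\|v\|^2\le\delta$.

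**Case $r\le1500/\tau$.** Take $q=\lceil\sqrt r\rceil$ and $m=\lceil180\,qd/\log p\rceil$. Then $m\asymp C_1\delta^{-2}r^{-1/2}$, so the required bounds on $q$ and $m$ hold for $A$ large and $\tau_0$ small. Draw $N=\lfloor p^{0.9}\rfloor$ independent vectors from the centered Gaussian law $\gamma$ with covariance $\mathrm{Id}/(qd)$.

Since $q\delta\le1$, Bernstein's inequality shows that a given pair $(i,i')$ violates the second inequality of (i) with probability at most $2e^{-cdq^2\delta^2}\le2p^{-cC_1}\le2p^{-3}$. Thus all pairs satisfy it with probability at least $3/4$.

Put $K(t)=\{w:\max_j|\langle w,u_j\rangle|\le t\}$. The set $K(\delta)$ is symmetric, and $\gamma(K(\delta))\ge1-2p_0e^{-qd\delta^2/2}\ge1/2$. By (3), the set
$$
E_{v,z}=\{w\in K(7\delta):\langle w,z\rangle\ge\langle v,z\rangle\}
$$
contains $v+\{w\in K(\delta):\langle w,z\rangle\ge0\}$. It therefore has measure at least $1/4$ under the translate $\gamma_v$ of $\gamma$ by $v$. Moreover
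$$\int(d\gamma_v/d\gamma)^2\,d\gamma=e^{qd\|v\|^2}\le e^{18qd/m}\le p^{0.1}.$$
The Cauchy–Schwarz inequality gives $\gamma(E_{v,z})\ge p^{-0.1}/16$.

The sets $E_{v,z}$ are intersections of half-spaces with one fixed set. Their Vapnik–Chervonenkis dimension is at most $d+1\le p^{0.1}$. The expected largest difference between their empirical and true measures is thus at most $C\sqrt{(d+1)/N}\le Cp^{-0.4}$. With probability at least $3/4$, each of them contains at least $Np^{-0.1}/32\ge\sqrt p$ sample points.

Choose a sample with both properties and discard the points outside $K(7\delta)$. ∎

We can now build the design. For each $i$, introduce $q$ new orthonormal directions $e_{i1},\dots,e_{iq}$, with mean $\bar e_i$, and form the group of vectors
$$
w_i+e_{ik}-\bar e_i,\qquad k=1,\dots,q.
$$
The mean of this group is $w_i$, and its Gram entries are $\|w_i\|^2-1/q+\mathbf 1_{k=k'}$.

Take the $u_j$ as the original variables and these groups as the artificial ones. There are at most $p_0+qp^{0.9}\le p$ vectors, and we complete the list to $p$ with new orthonormal vectors. By (i), the Gram matrix is entrywise within $7\delta$ of the identity.

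Apply the linear map $\Pi$ given by (JL), and normalize the images. The coherence is at most $8\delta/(1-8\delta)\le\tau$. The dimension is at most $A\tau^{-2}\log p$, which is at most $n$ and less than $\sqrt p$.

Fix $z$ and $T$, and put $z'=\Pi^tz$. Let $v$ be the target on $T$ whose signs are those of the $\langle u_j,z'\rangle$. Then $\langle v,z'\rangle\ge3\min_{j\in T}|\langle u_j,z'\rangle|$. By (ii), applied to the projection of $z'$ on $\mathbb R^d$, at least $\sqrt p$ groups have a mean whose scalar product with $z'$ is at least $\langle v,z'\rangle$. Each such group has a member with the same property. Normalization costs at most a factor $\sqrt{(1+8\delta)/(1-8\delta)}\le3/2$. This proves (1).

If the leaders contain $m$ original variables, (1) with $z=Y$ shows that there are at least $\sqrt p$ leaders. They are then linearly dependent, and LOL is not defined.

For a Lasso solution $\widehat\beta$, put $z=(Y-X\widehat\beta)/\sqrt n$. The optimality conditions give $|\langle x_\ell,z\rangle|\le\lambda$ for all $\ell$, with equality on the support. By (1), the support contains fewer than $m$ original variables. ∎

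## 5. Proof of Theorem 2

Proposition 1 rests on Lemmas 2, 3 and 4, which control the scalar product of two independent random signals. We prove these first, then the proposition, and then the theorem.

### 5.1 Notation and tools

A *letter* is one of the $2p_0$ vectors $\pm x_j$, $j\in\mathcal O$, and $\nu$ is the uniform law on letters. A *word* $a=(a_1,\dots,a_s)$ has law $\nu^s$ unless stated otherwise. We put $V(a)=\sum_ia_i$ and write $a_R$ for the subword on a set $R$ of positions. A *coupling* is a law on pairs of words with both marginals equal to $\nu^s$.

A word is *regular* if no index $j$ occurs more than $\Delta=\lceil\Lambda\rceil$ times. For $s\le2\tau^{-2}\le2p_0$, a word is irregular with probability at most $s2^\Delta/\Delta!\le0.01$.

We write KL for the Kullback–Leibler divergence and MI for mutual information. We use four classical facts.

**(F1)** $P(E)\le(\mathrm{KL}(P\|Q)+\log2)/\log(1/Q(E))$.

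**(F2)** If $Q$ is a product over blocks, $\mathrm{KL}(P\|Q)$ is at least the sum of the divergences of the block marginals. In particular, $\sum_i\mathrm{MI}(U_i;W)\le\mathrm{MI}((U_i)_i;W)$ for independent $U_i$.

**(F3)** A symmetric matrix with positive entries becomes doubly stochastic after multiplication on both sides by one positive diagonal matrix (Sinkhorn, 1964).

**(F4)** A *state* is a positive semidefinite matrix of trace one. The relative entropy $\mathrm{Ent}(\omega\|\varsigma)=\operatorname{tr}\omega(\log\omega-\log\varsigma)$ of two states is nonnegative and jointly convex. If $\varsigma$ is invertible, $0\preceq M\preceq\mathrm{Id}$ and $0<\gamma\le1$, then
$$
(\operatorname{tr}\omega M)^{1+\gamma}\le(\operatorname{tr}\varsigma M)^\gamma\,\operatorname{tr}(\omega^{1+\gamma}\varsigma^{-\gamma}).
$$
See Petz (1986) and Ogawa and Nagaoka (2000).

### 5.2 Scalar products of random signals

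**Lemma 2.** *Let $s\le\tau^{-2}$. Let $B$ be a positive semidefinite matrix of rank $D$, indexed by words, such that $\Gamma(a,b)=B(a,b)^2$ is a coupling. If $L:=\log(3D(s+1))\le\log p_0/(6\Lambda)$, then*
$$
Q:=E_\Gamma\langle V(a),V(b)\rangle\le Cs\tau\Lambda .
$$

*Proof.* We work on the range of $B$. With $(e_a)$ the canonical basis, the matrices $\rho_a=(2p_0)^sBe_ae_a^tB$ are states, and their mean is $\rho=B^2$. For a letter $u$, put
$$\bar\rho_u=\frac1s\sum_iE[\rho_a\mid a_i=u].$$
For $\iota\le n$, let $O_\iota$ be the compression to the range of $B$ of the diagonal matrix with entries $V(a)_\iota$. Then $\operatorname{tr}\rho O_\iota=E\,V(a)_\iota=0$. Write $\|O\|_\rho=\|\rho^{1/4}O\rho^{1/4}\|_F$, where $\|\cdot\|_F$ is the Frobenius norm. Expanding the traces gives
$$
Q=\sum_\iota\|O_\iota\|_\rho^2=\sum_\iota E\big[V(a)_\iota\operatorname{tr}\rho_aO_\iota\big]=s\sum_\iota E\big[u_\iota\operatorname{tr}\bar\rho_uO_\iota\big]. \tag{4}
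$$

**Step 1: averaging over $m$ copies.** For $m\le s$, put $\omega_u=\bar\rho_u^{\otimes m}$ and $\omega=E\omega_u$. For any real matrix $O$, let $\Phi(O)$ be the average of the $m$ operators obtained by letting $O-\operatorname{tr}(\rho O)\mathrm{Id}$ act on one tensor factor. We claim that
$$
\|\Phi(O)\|_\omega^2\le\tfrac2m\|O\|_\rho^2. \tag{5}
$$

Suppose first that $\operatorname{tr}\rho O=0$. Put $f(a)=\operatorname{tr}\rho_aO$ and $\bar f(u)=\operatorname{tr}\bar\rho_uO$. Since $\bar f$ is centered,
$$sE\bar f^2=E\Big[f(a)\sum_i\bar f(a_i)\Big]\le(Ef^2)^{1/2}(sE\bar f^2)^{1/2}.$$
This is the argument of Dembo, Kagan and Shepp (2001). As $f(a)^2\le\operatorname{tr}\rho_aO^tO$, it gives $E\bar f^2\le\|O\rho^{1/2}\|_F^2/s$. Hence
$$
\|\Phi(O)\omega^{1/2}\|_F^2=\tfrac1m\|O\rho^{1/2}\|_F^2+\tfrac{m-1}mE\bar f^2\le\tfrac2m\|O\rho^{1/2}\|_F^2 .
$$
The final bound holds for every $O$, because centering decreases $\|O\rho^{1/2}\|_F$. By transposition, $\|\omega^{1/2}\Phi(O)\|_F^2\le\frac2m\|\rho^{1/2}O\|_F^2$.

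We interpolate between these two bounds, as in Uhlmann (1977). For every state $\rho$,
$$
\|O\|_\rho^2=\frac1\pi\int_0^\infty\min_{O'+O''=O}\big(\|O'\rho^{1/2}\|_F^2+t\|\rho^{1/2}O''\|_F^2\big)\,t^{-3/2}dt .
$$
Entry by entry in an eigenbasis, this is the identity $\int_0^\infty\frac{t\lambda\lambda'}{\lambda'+t\lambda}t^{-3/2}dt=\pi\sqrt{\lambda\lambda'}$. Use the formula for both $\rho$ and $\omega$, and apply $\Phi$ to the minimizing decomposition of $O$. This gives (5).

**Step 2: the copies do not identify the letter.** We start with the entropy argument of Nayak (1999). Put $\rho_{(i)}=E[\rho_a\mid a_1,\dots,a_i]$. The sum $\sum_iE\,\mathrm{Ent}(\rho_{(i)}\|\rho_{(i-1)})$ telescopes and is at most $-\operatorname{tr}\rho\log\rho\le\log D$. By joint convexity, its $i$-th term is at least $E\,\mathrm{Ent}(E[\rho_a\mid a_i]\,\|\,\rho)$. Convexity then gives $E\,\mathrm{Ent}(\bar\rho_u\|\rho)\le(\log D)/s$.

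Put $\varsigma=(s\rho+\mathrm{Id}/D)/(s+1)$ and $\mathsf d(u)=\mathrm{Ent}(\bar\rho_u\|\varsigma)$. Since $\log\varsigma\succeq\log\rho-\mathrm{Id}/s$, we have $E\,\mathsf d(u)\le L/s$.

Let $(\lambda_i,v_i)$ and $(\lambda'_j,v'_j)$ be the eigenpairs of $\bar\rho_u$ and $\varsigma$. Following Nussbaum and Szkoła (2009), let $\chi$ take the value $\log(\lambda_i/\lambda'_j)$ with probability $\lambda_i\langle v_i,v'_j\rangle^2$. Then
$$E\chi=\mathsf d(u),\qquad Ee^{-\chi}\le1,\qquad\chi\le L.$$

Put $\gamma=1/L\le1$ and $\psi(x)=e^x-1-x$. For $x\le L$ we have $\psi(\gamma x)\le3\gamma\psi(-x)$. For $x\ge0$, this follows from $\psi(\gamma x)\le\gamma^2x^2\le\gamma\min(x,x^2)\le3\gamma\psi(-x)$. For $x<0$, it follows from $\psi(\gamma x)\le\gamma\psi(x)\le\gamma\psi(-x)$. Therefore
$$
\operatorname{tr}(\bar\rho_u^{1+\gamma}\varsigma^{-\gamma})=Ee^{\gamma\chi}\le1+4\,\mathsf d(u)/L. \tag{6}
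$$

Let $m(u)$ be the largest $m\in\{1,2,4,\dots\}$ with $m\le s$ and $m\,\mathsf d(u)\le L$. It exists because $\mathsf d(u)\le L$. By maximality, $1/m(u)\le2/s+2\mathsf d(u)/L$. With $E_m=\{u:m(u)=m\}$, this gives
$$
\sum_m\nu(E_m)/m\le4/s. \tag{7}
$$

Fix $m$ and put $M_u=\nu(u)\,\omega^{-1/2}\omega_u\omega^{-1/2}$, the inverse being taken on the range of $\omega$. These matrices are positive semidefinite and their sum is at most $\mathrm{Id}$. Put
$$P_u=\operatorname{tr}\omega_u(M_u+M_{-u}),\qquad P'_u=\operatorname{tr}\varsigma^{\otimes m}(M_u+M_{-u}).$$
Then $EP'_u\le1/p_0$. For $u\in E_m$, (F4) and (6) give $P_u^{1+\gamma}\le e^4(P'_u)^\gamma$, so $P_u\le e^4(P'_u)^{\gamma/2}$. By Jensen's inequality and the assumption on $L$,
$$
E[\mathbf 1_{E_m}(u)P_u]\le e^4p_0^{-1/(2L)}\le e^4\tau^3. \tag{8}
$$

**Step 3: using the coherence.** Put $F_\iota=E[\mathbf 1_{E_m}(u)\,u_\iota\,\omega_u]$. Since $|\langle u,u'\rangle|\le\tau$ unless $u'=\pm u$, (8) gives
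$$
\sum_\iota\|\omega^{-1/4}F_\iota\omega^{-1/4}\|_F^2=\sum_{u,u'\in E_m}\nu(u)\operatorname{tr}(\omega_uM_{u'})\langle u,u'\rangle\le\tau\nu(E_m)+e^4\tau^3 .
$$
The contribution of $E_m$ to the last expression in (4) is $s\sum_\iota\operatorname{tr}F_\iota\Phi(O_\iota)$. By the Cauchy–Schwarz inequality and (5),
$$
Q\le s\sum_m\sqrt{\tau\nu(E_m)+e^4\tau^3}\,\sqrt{2Q/m}.
$$
There are at most $1+\log_2s\le C\Lambda$ values of $m$. One more application of Cauchy–Schwarz, with (7), gives $Q\le Cs^2\Lambda(\tau/s+\tau^3)\le Cs\tau\Lambda$. ∎

Put
$$k_0=\max\{1,\lfloor\log p_0/(100\Lambda^2)\rfloor\},$$
so that $k_0\ge\log p_0/(200\Lambda^2)$. For independent words, possibly of different lengths, we shall use the identity
$$
E\big[\mathbf 1_\Omega(a)\mathbf 1_{\Omega'}(b)\langle V(a),V(b)\rangle^{2k}\big]=\big\langle E[\mathbf 1_\Omega V^{\otimes2k}],E[\mathbf 1_{\Omega'}V^{\otimes2k}]\big\rangle. \tag{9}
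$$

**Lemma 3.** *Let $0<\alpha<1$ and $s\le\tau^{-2}$. There is a set $\Omega_s$ of words with $\nu^s(\Omega_s)\ge1-3\alpha$ and*
$$
\|E[\mathbf 1_{\Omega_s}V^{\otimes2k_0}]\|\le(C_\alpha s\tau\Lambda)^{k_0},
$$
*where $C_\alpha$ depends only on $\alpha$.*

*Proof.* If $k_0=1$, take all words, since $E\langle V(a),V(b)\rangle^2\le s^2(\tau^2+1/p_0)\le2s^2\tau^2$.

Let $k=k_0\ge2$. By (JL), some linear map $\Pi$ into dimension $d\le C\tau^{-6}\log p_0$ changes the scalar products of letters by at most $\tau^3$. It changes $\langle V(a),V(b)\rangle$ by at most $s^2\tau^3\le s\tau$. With $C_2$ a large absolute constant, put
$$
y(a,b)=\frac{\alpha\,\langle\Pi V(a),\Pi V(b)\rangle}{C_2s\tau\Lambda},\qquad W=\frac{(1+y)^{2k}+(1-y)^{2k}}2\ge\max(1,y^{2k}).
$$
By (F3), there is $f>0$ such that $f(a)f(b)W(a,b)$ is the density of a coupling $\bar\Gamma$ with respect to $\nu^s\otimes\nu^s$. The equation $1/f(a)=E_b[f(b)W(a,b)]$ shows that $f(-a)=f(a)$. Define
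$$
B(a,b)=(2p_0)^{-s}\sqrt{f(a)f(b)}\,(1+y(a,b))^k .
$$
Since $f$ is even and $y$ is odd in each argument, $\Gamma(a,b)=B(a,b)^2$ is also a coupling.

The matrix $B$ is positive semidefinite, with rank at most $\binom{d+k}k\le(e(1+d/k))^k\le\tau^{-7k}$. Thus $L\le10k\Lambda\le\log p_0/(6\Lambda)$, and Lemma 2 gives $E_\Gamma y\le\alpha$.

By symmetry,
$$E_\Gamma y=E\Big[f(a)f(b)\,\frac y2\big((1+y)^{2k}-(1-y)^{2k}\big)\Big].$$
The function of $y$ appearing here is even and nonnegative. It is at least $W$ for $y\ge1$, because $(y-1)(y+1)^{2k}\ge(y+1)(y-1)^{2k}$. Hence $\bar\Gamma(|y|\ge1)\le\alpha$.

On the event $\{|y|<1,\ f(a)f(b)<\alpha4^{-k}\}$, the density of $\bar\Gamma$ is below $\alpha$. This event therefore has $\bar\Gamma$-probability at most $\alpha$. Also $Ef\le1$, because $W\ge1$, so $f(b)>1/\alpha$ has probability at most $\alpha$. It follows that $\Omega_s=\{f\ge\alpha^24^{-k}\}$ has probability at least $1-3\alpha$. Finally,
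$$
E[\mathbf 1_{\Omega_s}(a)\mathbf 1_{\Omega_s}(b)\,y^{2k}]\le\alpha^{-4}16^k\,E[f(a)f(b)W]=\alpha^{-4}16^k .
$$
Minkowski's inequality absorbs the error $s\tau$ due to $\Pi$, and (9) concludes the proof. ∎

The next lemma passes to probabilities of order $p^{-4}$. It subsamples both words at rate $1/g$, which divides their mutual information by $g^2$. This is the origin of the square root of $r$.

**Lemma 4.** *Let $s\le\tau^{-2}$. There are a set $\Omega$ of words with $\nu^s(\Omega)\ge0.98$ and a number $\theta$ with*
$$\max(1,s\tau)\le\theta\le C\big(s\tau\sqrt r\,\Lambda^2+r\Lambda^3\big)$$
*such that, for independent words,*
$$
P\big(a,b\in\Omega,\ |\langle V(a),V(b)\rangle|\ge\theta\big)\le p^{-4}.
$$

*Proof.* Put $g=\lceil\sqrt{4\log p/k_0}\,\rceil\le30\Lambda\sqrt r$ and $\theta=A_1(gs\tau\Lambda+g^2\Lambda)$, where $A_1\ge400$ is an absolute constant chosen below. Let $\mathcal E$ be the set of pairs of regular words with $|\langle V(a),V(b)\rangle|\ge\theta$. We first prove that
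$$
\Gamma(\mathcal E)\le1/200\quad\text{for every coupling $\Gamma$ with density at most }p^4. \tag{10}
$$

**Step 1: subsampling keeps the scalar product large.** Let $R$ and $R'$ be independent sets, each containing every position independently with probability $1/g$.

Suppose that $|z_i|\le K$ and $|\sum_iz_i|\ge gK$. Let $U=\sum_{i\in R}z_i$ have mean $\bar U$ and variance $v$. Since $K\le|\bar U|$,
$$EU^4\le8(\bar U^4+3v^2+K^2v)\le24(EU^2)^2.$$
By the Paley–Zygmund inequality, $|U|\ge|\sum_iz_i|/(2g)$ with probability at least $1/50$. By Markov's inequality, this holds together with $\#R\le100s/g$ with probability at least $1/100$.

Fix $(a,b)\in\mathcal E$. Apply this observation first to $z_i=\langle a_i,V(b)\rangle$, with $K=s\tau+\Delta$. Then, given a successful $R$, apply it to $R'$ and $z_i=\langle V(a_R),b_i\rangle$, with $K=100s\tau/g+\Delta$. The definition of $\theta$ permits both applications. With probability at least $10^{-4}$, both sets have at most $100s/g$ elements and $|\langle V(a_R),V(b_{R'})\rangle|\ge\theta/(4g^2)$. In that case $R$ and $R'$ are nonempty, and
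$$
|\langle V(a_R),V(b_{R'})\rangle|\ge\frac{A_1}{400}\,\tau\Lambda\sqrt{\#R\,\#R'}. \tag{11}
$$

**Step 2: subsampling leaves little information.** Regard $R$ and $R'$ as colour classes of two independent random colourings with $g$ colours. Applying (F2) on each side gives, under $\Gamma$,
$$
E_{R,R'}\,\mathrm{MI}(a_R;b_{R'})\le\mathrm{MI}(a;b)/g^2\le4\log p/g^2\le k_0 .
$$
Fix nonempty $R$ and $R'$. For independent words, Lemma 3, (9) and Markov's inequality show that the event
$$\{a_R\in\Omega_{\#R},\ b_{R'}\in\Omega_{\#R'},\ \text{and (11) holds}\}$$
has probability at most $(400C_\alpha/A_1)^{2k_0}$. Apply (F1), average over $R$ and $R'$, and compare with Step 1. We obtain
$$
10^{-4}\,\Gamma(\mathcal E)\le6\alpha+\frac1{\log(A_1/(400C_\alpha))}.
$$
Choosing $\alpha$ small and then $A_1$ large proves (10).

**Step 3: duality.** Form a network with two copies of the set of words. Join the source to each $a$ in the first copy with capacity $\nu^s(a)$. Join each $b$ in the second copy to the sink with capacity $\nu^s(b)$. For $(a,b)\in\mathcal E$, join $a$ to $b$ with capacity $p^4\nu^s(a)\nu^s(b)$. Let $\phi\le1$ be the value of a maximal flow.

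Take half of this flow, and add the product of the two unused marginals divided by $1-\phi/2$. The result is a coupling with density at most $p^4/2+2\le p^4$, and it gives $\mathcal E$ mass at least $\phi/2$. By (10), $\phi\le0.01$.

The max-flow min-cut theorem now gives sets of words $\mathcal A$ and $\mathcal B$ with
$$
\nu^s(\mathcal A)+\nu^s(\mathcal B)+p^4(\nu^s\otimes\nu^s)\big(\mathcal E\cap(\mathcal A^c\times\mathcal B^c)\big)\le0.01 .
$$
Take for $\Omega$ the regular words outside $\mathcal A\cup\mathcal B$. ∎

### 5.3 Proof of Proposition 1

Put $G=100\Delta$ and $s=\lceil S/G\rceil$, so that $Gs\le S+G\le2\tau^{-2}$. By Jensen's inequality $EZ_S\le EZ$, where $Z=Z_{Gs}$. Take $\Omega$ and $\theta$ from Lemma 4, and put
$$
\sigma^2=2e^{400}\tau\theta,\qquad N_\ell=\{b\in\Omega:|\langle V(b),x_\ell\rangle|\ge\sigma\}.
$$
Relabel the $p$ predictors so that $\nu^s(N_\ell)$ is nonincreasing in $\ell$.

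**Step 1: few predictors correlate with many words.** Let $k$ be an integer with $1\le k\le\log\ell/(2\Lambda)$. Then $s^{4k}\le p^4$ and $\ell\tau^{2k}\ge1$. Lemma 4, identity (9) and the coherence bound give
$$
\|E[\mathbf 1_\Omega V^{\otimes2k}]\|^2\le\theta^{2k}+s^{4k}p^{-4}\le2\theta^{2k},\qquad
\Big\|\sum_{l\le\ell}x_l^{\otimes2k}\Big\|^2\le\ell+\ell^2\tau^{2k}\le2\ell^2\tau^{2k}.
$$
The scalar product of these two tensors is at least $\ell\,\nu^s(N_\ell)\,\sigma^{2k}$. Hence $\nu^s(N_\ell)\le2(\tau\theta/\sigma^2)^k\le e^{-400k}$.

For every $\ell$ we also have $E\langle V(b),x_\ell\rangle^2\le2s\tau^2\le2\tau\theta$, so $\nu^s(N_\ell)\le e^{-400}$. Together these bounds give
$$
\log\frac1{\nu^s(N_\ell)}\ge200\max\Big(1,\frac{\log\ell}{2\Lambda}\Big). \tag{12}
$$

**Step 2: the maximizing predictor.** Let $a=(\zeta_ix_{J_i})_{i\le Gs}$. Let $\ell^*$ be the first index attaining the maximum in $Z$, and put $w_\ell=P(\ell^*=\ell)$. Let $R$ be the first block of an independent uniform partition of the positions into $G$ blocks of size $s$.

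Given $\ell^*=\ell$, the law of $a$ has divergence $\log(1/w_\ell)$ from $\nu^{Gs}$. By (F2) and convexity, the law of $a_R$ has divergence at most $\log(1/w_\ell)/G$ from $\nu^s$. If $w_\ell\ge e^{-6}\ell^{-2}$, then (F1) and (12) give
$$
P(a_R\in N_\ell\mid\ell^*=\ell)\le\frac{(2\log\ell+6)/G+\log2}{200\max(1,\log\ell/(2\Lambda))}\le0.01 .
$$
The other values of $\ell$ have total probability at most $0.01$, and $P(a_R\notin\Omega)\le0.02$. Thus $|\langle V(a_R),x_{\ell^*}\rangle|<\sigma$ with probability at least $0.96$.

With probability at least $0.98$, the word $a$ is regular and $R$ contains no position with $J_i=\ell^*$. In that case
$$\langle V(a_R),x_{\ell^*}\rangle=\sum_{i\in R}\zeta_iH_{J_i\ell^*}.$$
Given $a$, the sum on the right has mean $\pm Z/G$ and variance at most $s\tau^2$. It is within $10\tau\sqrt s$ of its mean with probability at least $0.99$. Consequently
$$P\big(Z\le G(\sigma+10\tau\sqrt s)\big)\ge0.9.$$

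Changing one letter changes $Z$ by at most $2\tau$, so $\operatorname{Var}Z\le Gs\tau^2$. Therefore
$$
EZ\le CG\sqrt{\tau\theta}\le C\big(\tau\sqrt{S+G}\;r^{1/4}\Lambda^{3/2}+\sqrt{\tau r}\,\Lambda^{5/2}\big).
$$
The contribution of $G$ under the square root is absorbed by the second term. ∎

### 5.4 End of the proof

Under either assumption of Theorem 2, with $c$ small, we have
$$
EZ_S\le1/(128\kappa),\qquad S/p_0\le S\tau^2\le10^{-3}. \tag{13}
$$
The first bound follows from $Z_S\le S\tau$ in one case and from Proposition 1 in the other.

**Step 1: from independent draws to a uniform support.** Complete $T=\{J_1,\dots,J_S\}$ uniformly to an $S$-subset $\mathcal I$ of $\mathcal O$. Give each $j\in T$ the sign of its first occurrence, and give the other elements of $\mathcal I$ new independent signs. The resulting vector $\zeta^*\in\{0,\pm1\}^p$ has a uniform support and uniform signs. With $(e_j)$ the canonical basis, symmetry gives
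$$
E\Big[\sum_ie_{J_i}\,\Big|\,\mathcal I\Big]=\mathbf 1_{\mathcal I},\qquad E\Big[\sum_i\zeta_ie_{J_i}\,\Big|\,\zeta^*\Big]=\frac{E\#T}{S}\,\zeta^*,\qquad\frac{E\#T}S\ge\frac12 . \tag{14}
$$

**Step 2: a compatibility inequality.** Put $N(h)=\|\sum_\ell h_\ell x_\ell\|$. We show that, with probability at least $1-e^{-c/\sqrt\tau}$ over $\mathcal I$,
$$
\|h_{\mathcal I}\|_1\le\tfrac18\big(\|h\|_1+64\sqrt S\,N(h)\big)\qquad\text{for all }h\in\mathbb R^p. \tag{15}
$$
We use the identity
$$
h_j=\Big\langle x_j,\sum_\ell h_\ell x_\ell\Big\rangle-(Hh)_j. \tag{16}
$$
If $S\le1/(16\tau)$, multiply (16) by the sign of $h_j$ and sum over $\mathcal I$. This gives $\|h_{\mathcal I}\|_1\le\sqrt{2S}\,N(h)+S\tau\|h\|_1$, which implies (15).

Otherwise, let $\mathcal F=\{h:\|h\|_1+64\sqrt SN(h)\le1\}$ and $F=\sup_{h\in\mathcal F}\sum_i|h_{J_i}|$. Symmetrization, the contraction principle, (16) and (13) give
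$$
EF\le\frac S{p_0}+2E\sup_{h\in\mathcal F}\sum_i\zeta_ih_{J_i}\le\frac S{p_0}+\frac{2E\|\sum_i\zeta_ix_{J_i}\|}{64\sqrt S}+2EZ_S\le\frac1{20}.
$$
By (16), $|h_j|\le N(h)+\tau\|h\|_1\le\sqrt\tau$ on $\mathcal F$. Thus $F/\sqrt\tau$ is a supremum of sums of independent terms in $[0,1]$, and is self-bounding. Theorem 6.12 of Boucheron, Lugosi and Massart (2013) gives
$$\log Ee^{F/\sqrt\tau}\le(e-1)EF/\sqrt\tau.$$
By (14) and Jensen's inequality, the same upper bound holds when $F$ on the left is replaced by $\sup_{h\in\mathcal F}\|h_{\mathcal I}\|_1$. Since $(e-1)/20<1/8$, Markov's inequality proves (15).

**Step 3: part (a).** The contraction principle, (14) and the bounded differences inequality give, for $v>0$,
$$
E\exp\Big(\frac{v\|H\beta\|_\infty}{2\kappa\mu}\Big)\le Ee^{vZ_S}\le\exp\big(vEZ_S+v^2S\tau^2/2\big).
$$
By (13), $\|H\beta\|_\infty<\mu/4$ except with probability $e^{-1/(512\kappa^2S\tau^2)}$. Also $\|X^t\varepsilon\|_\infty/n<\mu/4$ except with probability $2pe^{-n\mu^2/(32\eta^2)}$. Since
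$$X^tY/n=\beta+H\beta+X^t\varepsilon/n,$$
these two events imply $\mathcal J=\mathcal I$.

Suppose that (15) holds and that $h$ is supported in $\mathcal I$. Then $\|h\|_1\le10\sqrt SN(h)$, and (16) gives $|h_j|\le(1+10\tau\sqrt S)N(h)\le2N(h)$. The Gram matrix of $(x_j)_{j\in\mathcal I}$ is therefore invertible, and the diagonal entries of its inverse are at most 4.

Given $\beta$, each coordinate of the least squares error on $\mathcal I$ is thus a centered Gaussian variable of variance at most $4\eta^2/n$. All these errors are below $\mu/2$ except with probability $2Se^{-n\mu^2/(32\eta^2)}$. This proves (a).

**Step 4: part (b).** Fix a support satisfying (15). With probability at least $1-2/p$, we have $\|X^t\varepsilon\|_\infty/n\le\lambda/2$. Let $\widehat\beta$ be a Lasso solution and $h=\widehat\beta-\beta$. Comparing the Lasso criterion at $\widehat\beta$ and at $\beta$ gives $N(h)^2\le\lambda(4\|h_{\mathcal I}\|_1-\|h\|_1)$. By (15),
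$$
N(h)^2+\tfrac\lambda2\|h\|_1\le32\lambda\sqrt S\,N(h)\le N(h)^2+256\lambda^2S .
$$
Hence $\|h\|_1\le512S\lambda$. Each false positive or false negative has $|h_j|\ge\mu/2$, so $FP+FN\le1024\,S\lambda/\mu$. ∎
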